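\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\fl}[1]{\mathbf{#1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\Ub}{\bar{\mathbf{U}}}
\newcommand{\Vb}{\bar{\mathbf{V}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\share}{\textsc{Share}}

\title{Online Low Rank Matrix Completion for Every User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
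We study online low-rank matrix completion with $\M$ users, $\N$ items and $\T$ rounds from the point of view of the individual user. For every incoherent, well-conditioned reward matrix of any fixed rank, we determine which \emph{vectors} of $\M$ individual regrets can be guaranteed. Up to logarithmic factors and an additive $\sqrt{\T(1+\N/\M)}$, which is the minimax average regret, a vector can be guaranteed exactly when it satisfies a family of convex Cram\'er--Rao constraints. The constraints bind even algorithms that know the matrix up to a vanishing perturbation. Our polynomial-time algorithm \share{} meets them without knowing the matrix.

When $\M=\N\ge\sqrt\T$, the characterization has the following consequences. The minimax regret of the worst user is $\widetilde\Theta(\T^{2/3})$. An average regret of $\sqrt\T$ forces about $\M/\sqrt\T$ users to suffer $\T^{3/4}$, and we find the whole trade-off. For a given population of users, the optimal worst-user regret is given by an explicit potential of their embeddings. Finally, a user may have to suffer nearly $\T^{2/3}$ on an instance where revealing \emph{either} the user embeddings \emph{or} the item embeddings would give everyone $\widetilde O(\sqrt\T)$.
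\end{abstract}

\section{Introduction}

Collaborative filtering lets a recommendation system serve a person who has rated only a tiny part of its catalog. If the user-item reward matrix has low rank, feedback from some users stands in for feedback from others. In an online system this feedback comes from exploratory recommendations, and the users who receive them need not be the ones who benefit.

Jain and Pal \cite{JP} formalized the online problem. In each of $\T$ rounds, each of $\M$ users is shown one of $\N$ items and returns a noisy reward. They gave two algorithms. Explore-then-commit (ETC) works at any rank and has regret $\widetilde O(\T^{2/3})$ when $\M\ge\N$. OCTAL works at rank one and has regret $\widetilde O(\sqrt\T+\T^{3/4}\sqrt{\N/\M})$. The two proofs differ in a way that the theorem statements do not show. The ETC bound holds for every user. The analysis of OCTAL gives up on clusters of fewer than $\M/\sqrt\T$ users, which is harmless only because regret is averaged over users.

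In this work we ask what can be promised to each user. Must some users be left behind to reach $\sqrt\T$ on average? Which ones, and how much must the others pay to help them? We answer these questions at every rank, instance by instance.

\medskip
\noindent\textbf{Our Techniques and Contributions:}
Let $\nu=\N/\M$ and $\B\approx\sqrt{\T(1+\nu)}$. Call a vector $\rho$ of regret budgets \emph{feasible} if, for every horizon $t\le\T$, some allocation of $t$ recommendations per user has two properties. It costs user $u$ at most $\rho_u$. And its Cram\'er--Rao bound for every entry $(u,j)$ is at most the sub-optimality gap of that entry plus $\rho_u/t$.

\begin{itemize}[leftmargin=*,noitemsep]
\item \emph{Characterization.} Given $\rho$, our algorithm \share{} (Sketching for Horizon-wise Allocation of REgret) has regret $\widetilde O(\rho_u+\B)$ for every user $u$, on every matrix for which $\rho$ is feasible (Thm.~\ref{thm:upper}). Conversely, if any algorithm guarantees $\rho$ in a small neighborhood of a matrix, then a constant multiple of $\rho+\B$ is feasible (Thm.~\ref{thm:lower}). In place of $\rho$, \share{} can be given any monotone norm of the regret vector to minimize.

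\item \emph{The average against the worst users.} If the average regret is held to $\R\ge\B$, the $k$-th largest regret can be forced up to order $\min\{\T,\T\sqrt{\N/(k\T+\M\R)}\}$. \share{} attains this for all $k$ at once, up to logarithms and an additive $\R$ (Thm.~\ref{thm:profile}). Hence ETC is optimal for the worst user when $\N\ge\M\ge\sqrt\T$, even at rank one. At $\R=\sqrt\T$, about $\M/\sqrt\T$ users must suffer $\T^{3/4}\sqrt{\nu}$. These are the two quantities that arise in the analysis of OCTAL.

\item \emph{Populations.} For every well-conditioned set of unit user embeddings, we give a formula for the minimax worst-user regret over catalogs (Thm.~\ref{thm:population}). If $\M=\N$ and the embeddings fill a set of dimension $s\in[0,1]$, the rate is $\T^{(1+s)/(2+s)}$.

\item \emph{Two unknown factors.} For an individual, the problem can be polynomially harder than both of the linear problems obtained by revealing one factor of the matrix (Thm.~\ref{thm:twosided}).
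\end{itemize}

\noindent\textbf{Technical Challenges:}
An optimal allocation can be very irregular, so we cannot complete uniformly sampled sub-matrices as OCTAL does. We need to reach the Cram\'er--Rao bound of each entry under an arbitrary allocation. After $\widetilde O(\B)$ uniform rounds, the model can be linearized with a remainder of about $\T^{-1/2}$ per entry. Least squares may amplify such a remainder by the square root of the dimension, which is of order $\M+\N$. We instead cancel the remainder using fresh, independent and \emph{unbiased} estimates of the two factors. What remains is a bilinear form in two independent centered errors, and it behaves like additional observation noise. The lower bound faces the same non-linearity, because a tangent direction must be lifted to a matrix of the same rank. A budget of $\B$ per user turns out to control the curvature there too.

\subsection{Related Works}

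The closest work is \cite{JP}. Near-optimal average regret has since been obtained when users form a few clusters with identical rewards \cite{LATTICE,Lee,LuZhang}. Baby and Pal \cite{BP} prove gap-dependent bounds under a separability assumption. For general incoherent, well-conditioned matrices, with users arriving one at a time, the bound of Jedra et al.\ \cite{Jedra} corresponds to average regret $\widetilde O(\N^{1/4}\sqrt\T)$ when $\M\asymp\N$. Following \cite{Jun}, they linearize on the tangent space and treat the remainder as misspecification. All of these results are stated for average regret. In our model, Theorem~\ref{thm:profile} contains the average bound $\widetilde O(\B)$ as a special case.

The division of exploration costs among groups is studied in \cite{Raghavan,Jung,BF}, with shared arms or known features. Baek and Farias \cite{BF} find the Nash bargaining solution for a fixed instance as $\T\to\infty$. Our feasibility constraints are a finite-time, multi-user relative of the programs in \cite{GL,BF}. Finite-time design programs for a single linear bandit appear in \cite{WKJ}. These works do not treat unknown embeddings on both sides.

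For offline completion, debiased estimators are entrywise efficient under uniform sampling \cite{CFMY,XY}. Chen, Xi and Yu \cite{CXY} give entry-specific bounds under arbitrary patterns for additive and rank-one matrices. Our estimator combines three known ideas: a two-sided sketching identity \cite{CW}, minimax linear correction weights \cite{HW}, and the use of separate samples for the two factors of a product remainder \cite{NR}. We also use the Kiefer--Wolfowitz argument and standard changes of measure \cite{LS}, inverse gap weighting \cite{AL}, and barycentric spanners \cite{AK}.

\section{Problem Definition}\label{sec:problem}

\paragraph{Notations:}
We write $\fl A_i$ for row $i$ of a matrix and $\fl A_{\cdot j}$ for column $j$. The norms $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_\infty$ are the Frobenius, operator and largest-entry norms, and $|\cdot|$ is the Euclidean norm. The all-ones vector is $\fl 1$. A norm on $\bb R^\M$ is \emph{monotone} if $0\le x\le y$ implies $\|x\|\le\|y\|$.

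\medskip
Let $\fl P\in\bb R^{\M\times\N}$ be an unknown reward matrix, where $\M,\N\ge2$. In round $t\in[\T]$, the algorithm picks an item $j_u(t)$ for every user $u$. It then observes $\fl P_{uj_u(t)}$ plus noise, for every $u$. The noise variables are i.i.d.\ with mean zero and variance at most $1$. \emph{In all lower bounds the noise is standard Gaussian.} The gaps and the individual regrets are
\[
\fl G_{uj}=\max_i\fl P_{ui}-\fl P_{uj},\qquad
\Reg_u(\fl P)=\bb E\sum_{t\in[\T]}\fl G_{uj_u(t)} .
\]
The regret of \cite{JP} is $\M^{-1}\sum_u\Reg_u$. We write $\Reg_{(k)}$ for the $k$-th largest individual regret.

\begin{defn}
For $\gamma\in(0,1]$, the class $\ca P_\gamma$ consists of the non-zero matrices in $[-1,1]^{\M\times\N}$ whose non-zero singular values are all at least $\gamma\sqrt{\M\N}$.
\end{defn}

\begin{rmk}[Relation to the usual assumptions]
A matrix with $\|\fl P\|_\infty\le1$, rank $r$, incoherence $\mu$ and condition number $\kappa$, as in \cite{JP}, lies in $\ca P_\gamma$ for $\gamma=\|\fl P\|_\infty/(\mu r\kappa)$. Conversely, let $\fl P=\Ub\fl\Sigma\Vb^\top\in\ca P_\gamma$ be a compact SVD. Then $r\le\gamma^{-2}$, because $\|\fl P\|_F^2\le\M\N$. From $\Ub=\fl P\Vb\fl\Sigma^{-1}$ and its analogue for $\Vb$,
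\begin{equation}\label{eq:incoh}
|\Ub_u|\le\frac1{\gamma\sqrt\M},\qquad|\Vb_j|\le\frac1{\gamma\sqrt\N}.
\end{equation}
We assume nothing about gaps, clusters or sub-matrices.
\end{rmk}

The algorithm knows $\gamma$ and $\T$. We set
\[
\nu=\N/\M,\qquad \B=\big\lceil\sqrt{\T(1+\nu)}\,\big\rceil .
\]
We assume $\T\ge1+\nu$, since otherwise every algorithm has regret at most $2\B$. Thus $1+\nu\le\B\le\T$, $\B^2\ge\T$ and $\B^2\ge\nu\T$. The symbol $\lesssim$ hides factors polynomial in $1/\gamma$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log(\M\N\T)$.

\section{Preliminaries}\label{sec:prelim}

Let $\fl P=\fl U\fl V^\top$ be any factorization with $r=\mathrm{rank}(\fl P)$ columns. The tangent space
\[
\ca T(\fl P)=\{\fl F\fl V^\top+\fl U\fl H^\top:\ \fl F\in\bb R^{\M\times r},\ \fl H\in\bb R^{\N\times r}\}
\]
does not depend on the factorization. A \emph{design} is a matrix $n\in\bb R_{\ge0}^{\M\times\N}$ of expected recommendation counts. Write $n_j=\sum_un_{uj}$ and $\|\Delta\|_n^2=\sum_{u,j}n_{uj}\Delta_{uj}^2$. The \emph{width} of an entry is
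\[
w_{uj}(n)=\sup\{\Delta_{uj}:\ \Delta\in\ca T(\fl P),\ \|\Delta\|_n\le1\}\in[0,\infty].
\]
This is the Cram\'er--Rao standard deviation for $\fl P_{uj}$ in the rank-$r$ model with Gaussian noise.

\begin{defn}[Feasible budgets]
For $t\in[\T]$, let $\ca F_t(\fl P)$ be the set of $\rho\in\bb R_{\ge0}^\M$ for which some design $n$ satisfies, for all $u$ and $j$,
\begin{equation}\label{eq:feasible}
\sum_in_{ui}\le t,\qquad\sum_in_{ui}\fl G_{ui}\le\rho_u,\qquad w_{uj}(n)\le\fl G_{uj}+\frac{\rho_u}t .
\end{equation}
\end{defn}

Increasing coordinates preserves feasibility. The next lemma collects some other elementary facts. Proofs for this section are in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:basic}
Let $\fl P\in\ca P_\gamma$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Every $\Delta\in\ca T(\fl P)$ satisfies $\|\Delta-\Delta\Vb\Vb^\top\|_\infty^2\le\|\Delta\|_F^2/(\gamma^2\M)$ and $\|\Delta\|_\infty^2\le(1+\nu)\|\Delta\|_F^2/(\gamma^2\N)$.
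\item The uniform design $n\equiv t/\N$ has all widths at most $\B/(\gamma t)$. Hence $(2t+\B/\gamma)\fl 1\in\ca F_t(\fl P)$.
\item Let $\rho\ge\B\fl 1$ and $\lambda\ge1$. Suppose that for every integer $t\in[\B,\T]$, some design satisfies \eqref{eq:feasible} with all right-hand sides multiplied by $\lambda$. Then $(2\lambda^3+1/\gamma)\rho\in\ca F_t(\fl P)$ for every $t\in[\T]$.
\end{enumerate}
\end{lemma}

We now build an estimator whose error is comparable to the width. Take \emph{probes} $\fl X\in\bb R^{\M\times r}$ and $\fl Y\in\bb R^{\N\times r}$ with $\fl X^\top\fl X=\M\fl I$ and $\fl Y^\top\fl Y=\N\fl I$, and put
\[
\fl A=\fl P\fl Y/\N,\qquad\fl D=\fl P^\top\fl X/\M,\qquad\fl S=\fl X^\top\fl P\fl Y/(\M\N).
\]
If $\fl S$ is invertible, substituting the SVD shows that $\fl P=\fl A\fl S^{-1}\fl D^\top$. The factors $\fl A$ and $\fl D$ are linear in $\fl P$, so Algorithm~\ref{alg:sketch} can estimate them without bias.

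\begin{algorithm}[h]
\caption{\textsc{Sketch}}\label{alg:sketch}
\begin{algorithmic}[1]
\REQUIRE Probes $\fl X,\fl Y$ and item weights $\beta_j>0$ with $\sum_j\beta_j\le2\M\B$.
\STATE For $\B$ rounds, show each user an independent uniform item. Let $\fl A'_u$ be the average of $(\text{reward})\cdot\fl Y_j$ over the items $j$ shown to $u$.
\STATE For $2\B$ rounds, show each user an independent item with law $\pi_j=\beta_j/\sum_i\beta_i$. Let $\fl D'_j$ be the sum of $(\text{reward})\cdot\fl X_u/(2\B\M\pi_j)$ over all recommendations $(u,j)$ in these rounds.
\STATE Return $\fl A',\fl D'$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Initialization]\label{lem:init}
Let $\fl P\in\ca P_\gamma$. Using $\lesssim\B\log(\M\N\T)$ rounds, one can compute with probability at least $1-\T^{-3}$ the rank $r$, probes for which $\fl S$ is invertible, and matrices $\widehat{\fl A},\widehat{\fl D},\widehat{\fl S}$ such that
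\begin{equation}\label{eq:init}
\max_u|\widehat{\fl A}_u-\fl A_u|^2\le\frac1\B,\quad
\max_j|\widehat{\fl D}_j-\fl D_j|^2\le\frac\nu\B,\quad
\|\widehat{\fl S}^{-1}\|_{\op}\le\frac4\gamma,\quad
\|\widehat{\fl S}^{-1}-\fl S^{-1}\|_F\le\frac1{216\sqrt{\M\B}} .
\end{equation}
\end{lemma}

Regard $\theta=(\fl F,\fl H)$ as a vector in $\bb R^{r(\M+\N)}$. For an entry $e=(u,j)$, define $\phi_e$ by
\[
\phi_e^\top\theta=\langle\fl F_u,\fl D_j\rangle+\langle\fl A_u,\fl H_j\rangle ,
\]
and define $\hat\phi_e$ in the same way from $\widehat{\fl A},\widehat{\fl D}$. For a design $n$ with row sums at most $\T$, define weights $\beta$ and a diagonal matrix $\Lambda$ by
\begin{equation}\label{eq:beta}
\beta_j=\frac\B\nu+\frac{n_j}\B,\qquad\theta^\top\Lambda\theta=\B\|\fl F\|_F^2+\sum_j\beta_j|\fl H_j|^2 .
\end{equation}
These weights are a valid input to \textsc{Sketch}, as $\sum_j\beta_j\le\M\B+\M\T/\B\le2\M\B$. Finally, set
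\[
\fl J(n)=\Lambda+\sum_gn_g\hat\phi_g\hat\phi_g^\top,\qquad\hat w_e(n)=\big(\hat\phi_e^\top\fl J(n)^{-1}\hat\phi_e\big)^{1/2},
\]
where $g$ ranges over all entries. The learner can compute $\hat w$.

\begin{algorithm}[h]
\caption{\textsc{Estimate}}\label{alg:estimate}
\begin{algorithmic}[1]
\REQUIRE The output of Lemma~\ref{lem:init}, a horizon $t\le\T$, a design $n$ with row sums at most $t$, and a default item for each user.
\STATE For all entries $e,g$, set $\alpha^e_g=\hat\phi_g^\top\fl J(n)^{-1}\hat\phi_e$ and $\fl Z^e_g=\fl 1\{g=e\}-n_g\alpha^e_g$.
\FOR{$\K=\mathrm{poly}(1/\gamma)\log(\M\N\T)\ge2$ repetitions}
\STATE For $t$ rounds, independently show user $u$ item $j$ with probability $n_{uj}/t$. Record these entries $g_s$ and their rewards $o_s$. With the remaining probability, show the default item and record nothing.
\STATE Run \textsc{Sketch} with the weights \eqref{eq:beta} to get $\fl A',\fl D'$.
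\STATE For every entry $e$, compute $\widetilde{\fl P}_e=\sum_s\alpha^e_{g_s}o_s+\langle\fl Z^e,\fl A'\widehat{\fl S}^{-1}\fl D'^\top\rangle$.
\ENDFOR
\STATE Return the entrywise median of means $\widehat{\fl P}$ of the $\K$ matrices $\widetilde{\fl P}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Estimation under any design]\label{lem:estimate}
Suppose the conclusions of Lemma~\ref{lem:init} hold, and let $n$ have row sums at most $t\le\T$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For every entry $e$, we have $\hat w_e(n)\le2w_e(n)+2/\sqrt\T$.
\item With probability at least $1-\T^{-3}$, Algorithm~\ref{alg:estimate} returns $\widehat{\fl P}$ with $|\widehat{\fl P}_e-\fl P_e|\le(\hat w_e(n)+1/\sqrt\T)/72$ for all $e$.
\end{enumerate}
\end{lemma}

\section{SHARE Algorithm}\label{sec:main}

\begin{algorithm}[h]
\caption{\share{} (Sketching for Horizon-wise Allocation of REgret)}\label{alg:share}
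\begin{algorithmic}[1]
\REQUIRE $\M,\N,\T,\gamma$ and a monotone norm $\|\cdot\|$ on $\bb R^\M$. Execution stops after round $\T$.
\STATE Run the initialization of Lemma~\ref{lem:init}. Set $\widehat{\fl P}=\fl 0$ and $\rho=8\B\fl 1$.
\FOR{$t=2\B,4\B,8\B,\dots$ with $t\le\T$}
\STATE Set $\widehat{\fl G}_{uj}=\max_i\widehat{\fl P}_{ui}-\widehat{\fl P}_{uj}$.
\STATE Minimize $\|x\|$ over $x\in\bb R^\M_{\ge0}$ and designs $n$ subject to, for all $u$ and $j$,
\begin{equation}\label{eq:program}
\sum_in_{ui}\le t,\qquad\sum_in_{ui}\widehat{\fl G}_{ui}\le2(\rho_u+x_u),\qquad\hat w_{uj}(n)\le4\Big(\widehat{\fl G}_{uj}+\frac{\rho_u+x_u}t\Big).
\end{equation}
\STATE Set $\rho\leftarrow\rho+x$.
\STATE Replace $\widehat{\fl P}$ by the output of \textsc{Estimate} with horizon $t$, design $n$ and default items $\arg\max_i\widehat{\fl P}_{ui}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithm Overview:}
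\share{} keeps a regret budget $\rho_u$ for each user and works in phases of doubling length. At the start of a phase, it knows each entry up to a small fraction of its gap plus $\rho_u/t$. That is enough to price every design up to constant factors. It then makes the smallest increase in budgets, measured in the given norm, that pays for the same accuracy at the next horizon. The program decides who explores for whom.

\begin{rmk}[Computation]
Program \eqref{eq:program} is convex. Indeed, if $\hat\phi_e\ne0$, then $\hat w_e(n)^{-2}=\min\{\theta^\top\fl J(n)\theta:\hat\phi_e^\top\theta=1\}$ is a minimum of affine functions of $n$. It is therefore positive and concave, and $\hat w_e$ is convex. Approximate solutions suffice, because adding $1$ to every $x_u$ and doubling the constants $2$ and $4$ only changes constants in the analysis. Thus \share{} runs in polynomial time for weighted $\ell_p$ norms and for all other norms used below.
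\end{rmk}

We can now state our main result, in two halves. Proofs are in Appendix~\ref{app:main}.

\begin{thm}[Feasible budgets can be met]\label{thm:upper}
Fix a monotone norm and let $\Phi(\fl P)=\max_{t\in[\T]}\inf\{\|\rho\|:\rho\in\ca F_t(\fl P)\}$. For every $\fl P\in\ca P_\gamma$ there is a vector $\bar x\ge0$ with $\|\bar x\|\le\Phi(\fl P)$ such that \share{} satisfies
\[
\Reg_u(\fl P)\lesssim(\bar x_u+\B)\log^3(\M\N\T)\qquad\text{for every user }u .
\]
\end{thm}

The converse uses only the neighborhood
\[
\ca N(\fl P)=\Big\{\fl P':\ \mathrm{rank}(\fl P')\le\mathrm{rank}(\fl P),\ \ \|\fl P'-\fl P\|_\infty\le\frac\gamma2\Big(\frac{1+\nu}\T\Big)^{1/4}\Big\}.
\]
Its members have entries bounded by $3/2$ and non-zero singular values at least $\gamma\sqrt{\M\N}/2$. Say that $\rho$ \emph{can be guaranteed near} $\fl P$ if some algorithm has $\Reg_u(\fl P')\le\rho_u$ for all $u$ and all $\fl P'\in\ca N(\fl P)$. That algorithm may depend on $\fl P$ and use unlimited computation.

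\begin{thm}[Only feasible budgets can be met]\label{thm:lower}
There is $C\lesssim1$ such that, if $\fl P\in\ca P_\gamma$ and $\rho$ can be guaranteed near $\fl P$, then $C(\rho+\B\fl 1)\in\ca F_t(\fl P)$ for every $t\in[\T]$.
\end{thm}

Combining the two theorems gives the following.

\begin{coro}[Instance optimality]\label{cor:instance}
Let $\fl P\in\ca P_\gamma$, and suppose that $\rho$ can be guaranteed near $\fl P$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item With the norm $\max_u|x_u|/(\rho_u+\B)$, \share{} has $\Reg_u(\fl P)=\widetilde O(\rho_u+\B)$ for every $u$.
\item With any monotone norm, and without knowing $\rho$, \share{} has $\|\Reg(\fl P)\|=\widetilde O(\|\rho+\B\fl 1\|)$.
\end{enumerate}
\end{coro}

For example, with the $\ell_\infty$ norm, one algorithm matches the locally optimal worst-user regret on every matrix in $\ca P_\gamma$, up to logarithms and the additive $\B$.

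\section{Regret of the Worst Users}\label{sec:worst}

We now evaluate the feasibility constraints in three settings. Proofs are in Appendix~\ref{app:worst}. The first result describes the worst-case distribution of regret across users.

\begin{thm}[Regret profile]\label{thm:profile}
For $\R>0$ and $k\in[\M]$, let $q_k=\T\sqrt{\N/(k\T+\M\R)}$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For each $\R\in[\B,\T]$ there is a norm with which \share{}, on every $\fl P\in\ca P_\gamma$, has average regret $\widetilde O(\R)$ and $\Reg_{(k)}=\widetilde O(\R+q_k)$ for all $k$.
\item Let $\N\ge9$ and $\gamma\le1/3$. Suppose an algorithm has average regret at most $\R$ on $\ca P_\gamma$. Then for every $k\le\M/2$ there is a rank-one matrix in $\ca P_\gamma$ on which $\Reg_{(k)}\ge\min\{\T,q_k\}/16$.
\end{enumerate}
\end{thm}

\begin{coro}\label{cor:lp}
Let $\N\ge9$, $\gamma\le1/3$ and $\M\ge\sqrt\T$. The minimax value of $(\M^{-1}\sum_u\Reg_u^p)^{1/p}$ over $\ca P_\gamma$ is $\widetilde\Theta(\B)$ for $1\le p\le2$. For $2\le p\le\infty$ it is
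\[
\widetilde\Theta\Big(\sqrt\T+\T\,(\nu/\T)^{\frac p{3p-2}}\Big).
\]
In particular, the minimax regret of the worst user is $\widetilde\Theta(\sqrt\T+\nu^{1/3}\T^{2/3})$.
\end{coro}

\begin{rmk}[How many users are needed]
Up to logarithms, $\M\ge\N$ gives average regret $\sqrt\T$. To give every user regret $\sqrt\T$, the condition $\M\ge\N\sqrt\T$ is necessary and sufficient.
\end{rmk}

The hard instances in Theorem~\ref{thm:profile} contain a small minority. The next result shows that a diverse population with no minority is just as hard. Fix $\fl U\in\bb R^{\M\times r}$ with unit rows and $\fl U^\top\fl U\succeq\gamma\M\fl I$, and consider
\[
\ca P(\fl U)=\{\fl U\fl V^\top:\ \max_j|\fl V_j|\le1,\ \ \fl V^\top\fl V\succeq\gamma\N\fl I\}\subseteq\ca P_\gamma .
\]
The following potential measures how much company the most isolated user has:
\[
\Gamma(\varepsilon)=\min_u\frac1\M\sum_v\frac1{|\fl U_u-\fl U_v|+\varepsilon}.
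\]
The function $\varepsilon\Gamma(\varepsilon)$ is continuous, non-decreasing and at most $1$. So there is a unique $\varepsilon_\star>0$ with $\T\varepsilon_\star^3\,\Gamma(\varepsilon_\star)=\nu$.

\begin{thm}[Every population]\label{thm:population}
With the $\ell_\infty$ norm, and without knowing $\fl U$, \share{} has $\max_u\Reg_u=\widetilde O(\T\varepsilon_\star+\sqrt\T)$ on $\ca P(\fl U)$. If $\N\ge16r$ and $\gamma\le1/(16r)$, then every algorithm, even one that knows $\fl U$, has $\max_u\Reg_u\ge\T\varepsilon_\star/(48\sqrt r)$ on some matrix in $\ca P(\fl U)$.
\end{thm}

\begin{rmk}[A continuum of exponents]
Since $\T\varepsilon_\star\ge\sqrt{\nu\T}$, the bounds match when $\N\ge\M$. Suppose every user has $\Theta(\delta^s\M)$ users within distance $\delta$, for all $\delta\in[\varepsilon_\star,2]$. Summing over dyadic distances gives $\T\varepsilon_\star=\widetilde\Theta\big(\T(\nu/\T)^{1/(2+\min\{s,1\})}\big)$. For $\M=\N$, this is $\sqrt\T$ for a few balanced clusters and $\T^{2/3}$ for users spread evenly over a circle or sphere.
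\end{rmk}

In Theorem~\ref{thm:population}, knowing the user embeddings does not help against the worst catalog. On a particular instance it can help a great deal.

\begin{thm}[Two unknown factors]\label{thm:twosided}
Fix an integer $d\ge8$ and let $\gamma=1/(10d)$. For every large enough integer $m$, with $\N=\T=m^d$ and $\M=2\N+1$, there is $\fl P=\fl U\fl V^\top\in\ca P_\gamma$ of rank $2d+1$ with these properties.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Worst-user regret $\widetilde O(\sqrt\T)$ is attainable on the matrices in $\ca N(\fl P)$ of the form $\fl U\fl V'^\top$. It is also attainable on those of the form $\fl U'\fl V^\top$.
\item Every algorithm has worst-user regret $\gtrsim\T^{\frac23(1-\frac1d)}$ on some matrix in $\ca N(\fl P)$.
\end{enumerate}
\end{thm}

\section{Conclusions}

We characterized the individual regrets that online low-rank matrix completion can guarantee, and gave a polynomial-time algorithm that attains them. The rates $\T^{2/3}$ and $\sqrt\T$ studied in \cite{JP} are both optimal, for the worst user and for the average user respectively.

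Three limitations remain. The characterization is up to an additive $\B$, so it does not resolve smaller regrets such as gap-dependent logarithmic ones. We have not optimized the logarithms or the polynomial dependence on $1/\gamma$. Finally, both directions use conditioning, and we do not know what replaces the Cram\'er--Rao constraints when some factors are too weak to be found by uniform exploration.

\begin{thebibliography}{99}\small
\bibitem{AL} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{BP} D. Baby and S. Pal. Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843.
\bibitem{BF} J. Baek and V. Farias. Fair exploration via axiomatic bargaining. arXiv:2106.02553.
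\bibitem{CXY} Yudong Chen, X. Xi and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
\bibitem{CFMY} Yuxin Chen, J. Fan, C. Ma and Y. Yan. Inference and uncertainty quantification for noisy matrix completion. \emph{PNAS}, 2019.
\bibitem{CW} K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.
\bibitem{GL} T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 1997.
\bibitem{HW} D. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 2021.
\bibitem{JP} P. Jain and S. Pal. Online low rank matrix completion. arXiv:2209.03997.
\bibitem{Jedra} Y. Jedra, W. R\'eveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
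\bibitem{Jun} K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
\bibitem{Jung} C. Jung, S. Kannan and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. SODA, 2020.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Lee} C.-W. Lee et al. Context-lumpable stochastic bandits. arXiv:2306.13053.
\bibitem{LuZhang} C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
\bibitem{NR} W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. Preprint, 2018.
\bibitem{LATTICE} S. Pal, A. S. Suggala, K. Shanmugam and P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.
\bibitem{Raghavan} M. Raghavan, A. Slivkins, J. Wortman Vaughan and Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. COLT, 2018.
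\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{WKJ} A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
\bibitem{XY} D. Xia and M. Yuan. Statistical inferences of linear forms for noisy matrix completion. \emph{JRSS B}, 2021.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section \ref{sec:prelim}}\label{app:prelim}

We use two standard tools.

\emph{Median of means.} Take $\lceil8\log(1/\delta)\rceil$ blocks, each consisting of $\lceil4/\zeta^2\rceil$ independent copies of a variable with variance at most $s^2$. By Chebyshev's and Hoeffding's inequalities, the median of the block averages is within $\zeta s$ of the mean with probability at least $1-\delta$.

\emph{Matrix Bernstein} \cite[Theorem 1.6]{Tropp}. Let $\fl W_i$ be independent centered $\M\times\N$ matrices with $\|\fl W_i\|_{\op}\le b$. Suppose $\sum_i\bb E\fl W_i\fl W_i^\top$ and $\sum_i\bb E\fl W_i^\top\fl W_i$ have norm at most $v$. Then
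\[
\Pr\Big(\Big\|\sum_i\fl W_i\Big\|_{\op}\ge s\Big)\le(\M+\N)\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).
\]

Throughout, a reward has second moment at most $2$ given the entry at which it is observed.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) Put $\Delta_1=\Delta\Vb\Vb^\top$ and $\Delta_2=\Delta-\Delta_1$. The rows of $\Delta_1$ lie in the span of $\Vb$, and the columns of $\Delta_2$ lie in the span of $\Ub$. By \eqref{eq:incoh},
\[
\|\Delta_1\|_\infty\le\frac{\|\Delta_1\|_F}{\gamma\sqrt\N},\qquad\|\Delta_2\|_\infty\le\frac{\|\Delta_2\|_F}{\gamma\sqrt\M}.
\]
Both claims follow from $\|\Delta_1\|_F^2+\|\Delta_2\|_F^2=\|\Delta\|_F^2$ and Cauchy--Schwarz.

(ii) By (i), the widths are at most $\gamma^{-1}\sqrt{(1+\nu)/t}\le\B/(\gamma t)$. All gaps are at most $2$.

(iii) Given $s\in[\T]$, let $t=\lfloor s/\lambda^3\rfloor$. If $t<\B$, then $s<\lambda^3\B$ and (ii) applies. Otherwise take the design $n$ assumed for $t$. The design $\lambda^2n$ has row sums at most $\lambda^3t\le s$ and costs at most $\lambda^3\rho_u$. Its widths are at most $\fl G_{uj}+\rho_u/t\le\fl G_{uj}+2\lambda^3\rho_u/s$.
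\end{proof}

\begin{lemma}\label{lem:sketch}
The outputs $\fl A',\fl D'$ of \textsc{Sketch} are independent and have means $\fl A,\fl D$. For all fixed $\fl F,\fl H$,
\[
\mathrm{Var}\langle\fl F,\fl A'\rangle\le\frac{2\|\fl F\|_F^2}\B,\qquad\mathrm{Var}\langle\fl H,\fl D'\rangle\le2\sum_j\frac{|\fl H_j|^2}{\beta_j}.
\]
\end{lemma}

\begin{proof}
Independence and the means follow from the construction. Each inner product is a sum of independent terms, one per user and round. Bounding variances by second moments and using the normalization of the probes gives
\begin{align*}
\mathrm{Var}\langle\fl F,\fl A'\rangle&\le\frac2{\B\N}\sum_{u,j}\langle\fl F_u,\fl Y_j\rangle^2=\frac{2\|\fl F\|_F^2}\B,\\
\mathrm{Var}\langle\fl H,\fl D'\rangle&\le2\B\sum_{u,j}\pi_j\frac{2\langle\fl H_j,\fl X_u\rangle^2}{(2\B\M\pi_j)^2}=2\sum_j\frac{|\fl H_j|^2}{2\B\M\pi_j}.
\end{align*}
Finally, $2\B\M\pi_j\ge\beta_j$.
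\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
\emph{Probes.} Recommend independent uniform items for $m$ rounds, and clip the rewards to $[-4/\gamma,4/\gamma]$. Let $\fl P^0_{uj}$ be $\N/m$ times the sum of the clipped rewards at $(u,j)$.

Since $(|o|-a)_+\le o^2/(4a)$, clipping changes a mean by at most $\gamma/8$. Thus $\|\bb E\fl P^0-\fl P\|_{\op}\le\gamma\sqrt{\M\N}/8$. Apply matrix Bernstein with
\[
b=\frac{8\N}{\gamma m},\qquad v=\frac{2\M\N(1+\nu)}m,\qquad s=\frac{\gamma\sqrt{\M\N}}8 .
\]
For a suitable $m\lesssim(1+\nu)\log(\M\N\T)$, we get $\|\fl P^0-\fl P\|_{\op}\le\gamma\sqrt{\M\N}/4$ with probability at least $1-\T^{-3}/2$.

On this event, Weyl's inequality shows that exactly $r$ singular values of $\fl P^0$ exceed $\gamma\sqrt{\M\N}/2$, and that each of them is at least $3\gamma\sqrt{\M\N}/4$. Let $\fl X/\sqrt\M$ and $\fl Y/\sqrt\N$ hold the corresponding singular vectors. Then $\fl S$ is within $\gamma/4$ in operator norm of a diagonal matrix with entries at least $3\gamma/4$. Hence $\|\fl S^{-1}\|_{\op}\le2/\gamma$.

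\emph{Reference point.} Run \textsc{Sketch} repeatedly with $\beta_j=\B/\nu$. By Lemma~\ref{lem:sketch}, the entries of $\fl A'$, $\fl D'$ and $\fl X^\top\fl A'/\M$ are unbiased for those of $\fl A$, $\fl D$ and $\fl S$. Their variances are at most $2/\B$, $2\nu/\B$ and $2/(\M\B)$ respectively.

Recall that $r\le\gamma^{-2}$. With probability at least $1-\T^{-3}/2$, entrywise medians of means over $\lesssim\log(\M\N\T)$ runs give the first two bounds in \eqref{eq:init}, together with
\[
\|\widehat{\fl S}-\fl S\|_F\le\frac{\gamma^2}{8\cdot216\sqrt{\M\B}} .
\]
This is at most $\gamma/4$, so $\|\widehat{\fl S}^{-1}\|_{\op}\le4/\gamma$. The last bound follows from $\widehat{\fl S}^{-1}-\fl S^{-1}=\widehat{\fl S}^{-1}(\fl S-\widehat{\fl S})\fl S^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
Write $|\theta|_\Lambda^2=\theta^\top\Lambda\theta$ and $\delta_g=\phi_g-\hat\phi_g$. By \eqref{eq:init},
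\[
(\delta_{uj}^\top\theta)^2\le\frac{2\nu}\B|\fl F_u|^2+\frac2\B|\fl H_j|^2 .
\]
We have $\nu\T/\B\le\B$, $n_j/\B\le\beta_j$ and $\B\beta_j\ge\T$. Therefore, for all $\theta$ and $e$,
\begin{equation}\label{eq:stable}
\sum_gn_g(\delta_g^\top\theta)^2\le2|\theta|_\Lambda^2,\qquad(\delta_e^\top\theta)^2\le\frac2\T|\theta|_\Lambda^2 .
\end{equation}

(i) Let $\theta^\top\fl J(n)\theta\le1$. The matrix with entries $\Delta_g=\phi_g^\top\theta$ lies in $\ca T(\fl P)$. By \eqref{eq:stable} and Cauchy--Schwarz,
\[
\|\Delta\|_n\le\Big(\sum_gn_g(\hat\phi_g^\top\theta)^2\Big)^{1/2}+\sqrt2\,|\theta|_\Lambda\le\sqrt3 .
\]
Hence $\hat\phi_e^\top\theta\le\sqrt3\,w_e(n)+\sqrt{2/\T}$. The supremum of the left side over such $\theta$ is $\hat w_e(n)$.

(ii) Fix $e$ and drop it from superscripts. Put $\theta=\fl J(n)^{-1}\hat\phi_e$, $\hat w=\hat w_e(n)$ and $\omega=\hat w+1/\sqrt\T$. Then
\begin{equation}\label{eq:energy}
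\sum_gn_g\alpha_g^2+|\theta|_\Lambda^2=\hat w^2 .
\end{equation}

\emph{The matrix $\fl Z$ nearly annihilates both factors.} By definition, $\sum_g\fl Z_g\hat\phi_g=\hat\phi_e-(\fl J(n)-\Lambda)\theta=\Lambda\theta$. So
\[
(\fl Z\fl D,\ \fl Z^\top\fl A)=\sum_g\fl Z_g\phi_g=\Lambda\theta+\delta_e-\sum_gn_g\alpha_g\delta_g .
\]
By \eqref{eq:stable} and duality, the three terms on the right have $\Lambda^{-1}$-norms at most $|\theta|_\Lambda$, $\sqrt{2/\T}$ and $(2\sum_gn_g\alpha_g^2)^{1/2}$. By \eqref{eq:energy}, these sum to at most $2\omega$. That is,
\begin{equation}\label{eq:Z1}
\frac{\|\fl Z\fl D\|_F^2}\B+\sum_j\frac{|(\fl Z^\top\fl A)_j|^2}{\beta_j}\le4\omega^2 .
\end{equation}
Since $n_g\le\T$, we also have
\begin{equation}\label{eq:Z2}
\|\fl Z\|_F^2\le2+2\sum_gn_g^2\alpha_g^2\le2\T\omega^2 .
\end{equation}

\emph{Bias.} The sum $\sum_s\alpha_{g_s}o_s$ has mean $\sum_gn_g\alpha_g\fl P_g=\fl P_e-\langle\fl Z,\fl P\rangle$. Since $\fl A'$ and $\fl D'$ are independent and $\fl P=\fl A\fl S^{-1}\fl D^\top$,
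\[
\bb E\widetilde{\fl P}_e-\fl P_e=\langle\fl A^\top\fl Z\fl D,\ \widehat{\fl S}^{-1}-\fl S^{-1}\rangle .
\]
Now $\|\fl A\|_{\op}\le\sqrt\M$. By \eqref{eq:init} and \eqref{eq:Z1}, the bias is at most $2\omega/216$ in absolute value.

\emph{Variance.} The sum $\sum_s\alpha_{g_s}o_s$ is independent of the sketch. Its variance is at most $2\sum_gn_g\alpha_g^2\le2\omega^2$. Put $\Xi=\fl A'-\fl A$ and $\Psi=\fl D'-\fl D$. After centering, the other term of $\widetilde{\fl P}_e$ equals
\[
\langle\fl Z\fl D\widehat{\fl S}^{-\top},\Xi\rangle+\langle\fl Z^\top\fl A\widehat{\fl S}^{-1},\Psi\rangle+\langle\fl Z^\top\Xi\,\widehat{\fl S}^{-1},\Psi\rangle .
\]
The first two terms have second moments $\lesssim\omega^2$, by Lemma~\ref{lem:sketch} and \eqref{eq:Z1}. For the third, apply Lemma~\ref{lem:sketch} to $\Psi$ conditionally on $\Xi$, and then to each of the $r$ coordinates of $(\fl Z^\top\Xi)_j$. Its second moment is at most
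\[
\frac{32}{\gamma^2}\sum_j\frac{\bb E|(\fl Z^\top\Xi)_j|^2}{\beta_j}\le\frac{64r}{\gamma^2}\sum_{u,j}\frac{\fl Z_{uj}^2}{\B\beta_j}\le\frac{64r}{\gamma^2}\cdot\frac{\|\fl Z\|_F^2}\T\lesssim\omega^2,
\]
where the last step is \eqref{eq:Z2}. Thus $\mathrm{Var}\,\widetilde{\fl P}_e\lesssim\omega^2$.

For a suitable $\K\lesssim\log(\M\N\T)$, the median of means is within $\omega/216$ of $\bb E\widetilde{\fl P}_e$, except with probability $(\M\N\T^3)^{-1}$. Add the bias and take a union bound over $e$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The full schedule lasts at least $\T$ rounds. If $2\B>\T$, the initialization already does. Otherwise the last phase has $t>\T/2$ and $\K\ge2$. Gaps are non-negative, so we may bound the regret of the full schedule. There are $L\le\log_2\T$ phases. The initialization costs each user $\lesssim\B\log(\M\N\T)$, so we may assume $L\ge1$.

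Let $\ca E_\ell$ be the event that the initialization and all calls to \textsc{Estimate} before phase $\ell$ succeed. We show by induction that on $\ca E_\ell$, at the start of phase $\ell$,
\begin{equation}\label{eq:invariant}
|\widehat{\fl P}_{uj}-\fl P_{uj}|\le\frac18\Big(\fl G_{uj}+\frac{2\rho_u}t\Big)\qquad\text{for all }u,j .
\end{equation}
In the first phase, the right side is at least $1$, so the claim holds.

\emph{Estimated gaps.} Assume \eqref{eq:invariant}. The maxima of row $u$ in $\widehat{\fl P}$ and $\fl P$ then differ by at most $\rho_u/(4t)$. So $|\widehat{\fl G}_{uj}-\fl G_{uj}|\le\fl G_{uj}/8+\rho_u/(2t)$, which gives
\begin{equation}\label{eq:gaps}
\widehat{\fl G}_{uj}\le2\fl G_{uj}+\rho_u/t,\qquad\fl G_{uj}\le2\widehat{\fl G}_{uj}+\rho_u/t .
\end{equation}
In particular, the default item has gap at most $\rho_u/t$. Note also that $1/\sqrt\T\le\rho_u/t$.

\emph{Value of the program.} Take any $x\in\ca F_t(\fl P)$ together with its design $n$. By \eqref{eq:gaps}, $\sum_in_{ui}\widehat{\fl G}_{ui}\le2x_u+\rho_u$. By Lemma~\ref{lem:estimate}(i),
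\[
\hat w_{uj}(n)\le2\fl G_{uj}+\frac{2x_u}t+\frac2{\sqrt\T}\le4\widehat{\fl G}_{uj}+\frac{4\rho_u+2x_u}t .
\]
So $(x,n)$ satisfies \eqref{eq:program}. The minimizer $x^{(\ell)}$ therefore has $\|x^{(\ell)}\|\le\Phi(\fl P)$.

\emph{Induction step.} Let $n$ now be the chosen design, and let $\rho'=\rho+x^{(\ell)}$. By \eqref{eq:program} and \eqref{eq:gaps},
\[
\hat w_{uj}(n)+1/\sqrt\T\le9(\fl G_{uj}+\rho'_u/t).
\]
If \textsc{Estimate} succeeds, the new error is at most $(\fl G_{uj}+\rho'_u/t)/8$. This is \eqref{eq:invariant} for horizon $2t$ and budgets $\rho'$.

\emph{Regret.} Condition on the history before phase $\ell$, and suppose $\ca E_\ell$ holds. One repetition of \textsc{Estimate} costs user $u$, in expectation, at most
\[
\sum_in_{ui}\fl G_{ui}+t\cdot\frac{\rho_u}t+2\cdot3\B\le(4\rho'_u+\rho_u)+\rho_u+6\B\le7\rho'_u .
\]
Define $\bar x=L^{-1}\sum_\ell\bb E[x^{(\ell)}\fl 1_{\ca E_\ell}]$. By convexity, $\|\bar x\|\le\Phi(\fl P)$. The events $\ca E_\ell$ decrease, so in every phase $\bb E[\rho'_u\fl 1_{\ca E_\ell}]\le8\B+L\bar x_u$. The phases that start on $\ca E_\ell$ thus cost at most $7\K L(8\B+L\bar x_u)$ in total. Some estimate fails with probability at most $(L+1)\T^{-3}$. The $\T$ rounds actually played cost at most $2\T$, so failures add at most $2$.
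\end{proof}

The lower bounds use the divergence decomposition \cite[Lemma 15.1]{LS} and Pinsker's inequality in the following form. Let $n$ hold the expected counts of an algorithm in the first $t$ rounds under $\fl P$. Then the laws of those rounds under $\fl P$ and $\fl P'$ satisfy
\begin{equation}\label{eq:tv}
\mathrm{KL}=\tfrac12\|\fl P'-\fl P\|_n^2,\qquad\mathrm{TV}\le\tfrac12\|\fl P'-\fl P\|_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replace $\rho$ by $\rho+\B\fl 1$. We verify the hypothesis of Lemma~\ref{lem:basic}(iii). Fix an integer $t\in[\B,\T]$. Let $n$ hold the expected counts of the given algorithm in the first $t$ rounds under $\fl P$, and let $j_u^\star$ be a best item of user $u$. Define
\[
\bar n_{uj}=n_{uj}+\frac\B\N+\frac{n_j}{\M\B}+t\,\fl 1\{j=j_u^\star\}.
\]
Since $\sum_jn_j=\M t$ and $t/\B\le\B\le t$, the row sums of $\bar n$ are at most $4t$. Its cost to user $u$ is at most $\rho_u+4\B\le5\rho_u$. It remains to bound its widths.

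Let $c=\gamma^2/8$, and take $\Delta\in\ca T(\fl P)$ with $\|\Delta\|_{\bar n}\le c$. The four parts of $\bar n$ give
\begin{equation}\label{eq:four}
\|\Delta\|_n\le c,\qquad\|\Delta\|_F^2\le\frac{c^2\N}\B,\qquad\sum_jn_j|\Delta_{\cdot j}|^2\le c^2\M\B,\qquad|\Delta_{uj_u^\star}|\le\frac c{\sqrt t}.
\end{equation}

\emph{Lifting $\pm\Delta$ to rank $r$.} Put $\fl F=(\fl I-\Ub\Ub^\top)\Delta\Vb\fl\Sigma^{-1}$ and $\fl Q=\fl F\Ub^\top\Delta$. A tangent matrix satisfies $(\fl I-\Ub\Ub^\top)\Delta(\fl I-\Vb\Vb^\top)=0$. Hence
\[
\fl P^\pm:=(\Ub\pm\fl F)(\fl\Sigma\Vb^\top\pm\Ub^\top\Delta)=\fl P\pm\Delta+\fl Q ,
\]
and both matrices have rank at most $r$. By \eqref{eq:four}, $\|\fl F\|_F\le c/(\gamma\sqrt{\M\B})$. Since $|\fl Q_{uj}|\le\|\fl F\|_F|\Delta_{\cdot j}|$, another use of \eqref{eq:four} gives
\[
\|\fl Q\|_n\le\frac{c^2}\gamma\le c,\qquad\|\fl Q\|_\infty\le\frac{c^2\sqrt\nu}{\gamma\B}\le\frac c{\sqrt\T}.
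\]
By Lemma~\ref{lem:basic}(i),
\[
\|\Delta\|_\infty\le\frac c\gamma\sqrt{\frac{1+\nu}\B}\le\frac\gamma8\Big(\frac{1+\nu}\T\Big)^{1/4}.
\]
So $\fl P^\pm\in\ca N(\fl P)$. By \eqref{eq:tv} and the triangle inequality, the laws of the first $t$ rounds under $\fl P^+$ and $\fl P^-$ are within $2c\le1/4$ in total variation.

\emph{No item is good under both matrices.} Fix $u$ and $j$, and let $\fl G^\pm$ be the gaps of $\fl P^\pm$. For every item $i$,
\[
\fl G^+_{ui}+\fl G^-_{ui}\ge(\fl P^+_{uj}-\fl P^+_{ui})+(\fl P^-_{uj_u^\star}-\fl P^-_{ui})\ge\Delta_{uj}-\fl G_{uj}-\frac{5c}{\sqrt t}=:h ,
\]
because the terms $\pm\Delta_{ui}$ cancel. In each of the first $t$ rounds, the two laws of the item shown to $u$ have common mass at least $3/4$. Gaps are non-negative, so
\[
2\rho_u\ge\Reg_u(\fl P^+)+\Reg_u(\fl P^-)\ge\tfrac34\,th .
\]
As $5c\le1$ and $\sqrt t\le\rho_u$, we obtain $\Delta_{uj}\le\fl G_{uj}+4\rho_u/t$. Thus $w_{uj}(\bar n)\le(4/c)(\fl G_{uj}+\rho_u/t)$, and Lemma~\ref{lem:basic}(iii) applies with $\lambda=4/c$.
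\end{proof}

\section{Missing Proofs in Section \ref{sec:worst}}\label{app:worst}

We first record a standard averaging argument.

\begin{lemma}\label{lem:needle}
Let $\ca J$ be a set of items. For $j\in\ca J$, let $\fl P^j$ differ from $\fl P^0$ only in column $j$, by at most $\delta$ per entry. Suppose that under $\fl P^0$ an algorithm makes at most $H$ recommendations from $\ca J$ in expectation, summed over users. Let $\tau_j\ge0$ be functions of the history with $\sum_{j\in\ca J}\tau_j\le1$. Then for some $j\in\ca J$,
\[
\bb E_{\fl P^j}\tau_j\le\frac1{|\ca J|}+\frac\delta2\sqrt{\frac H{|\ca J|}} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tv}, $\bb E_{\fl P^j}\tau_j\le\bb E_{\fl P^0}\tau_j+\delta\sqrt{n_j}/2$, where $n$ holds the expected counts under $\fl P^0$. Average over $j$ and use concavity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}(i)]
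Use the norm
\[
\|x\|=\max_{\emptyset\ne\ca S\subseteq[\M]}\ \frac{\sum_{u\in\ca S}|x_u|}{|\ca S|\,(\R+q_{|\ca S|})},
\]
which can be evaluated by sorting. Since $q_\M\le\B\le\R$, both claims follow from Theorem~\ref{thm:upper} once we show $\Phi(\fl P)\lesssim1$. For $t<2\R$, use Lemma~\ref{lem:basic}(ii). Now fix $t\ge2\R$, and let $n^0\equiv\R/\N$.

\emph{The design.} Let $\fl I(n)$ be the positive definite matrix of the form $\|\cdot\|^2_{n^0+n}$ in an orthonormal basis of $\ca T(\fl P)$. Write $c_u=\sum_jn_{uj}\fl G_{uj}$. Among designs with row sums at most $t/2$, let $n$ maximize the concave function
\[
\log\det\fl I(n)-\frac1{2t}\sum_uc_u^2 .
\]
Put $w=w(n^0+n)$. The derivative of $\log\det\fl I(n)$ in $n_{uj}$ is $w_{uj}^2$. The KKT conditions give multipliers $\lambda_u\ge0$ with
\[
w_{uj}^2\le\frac{c_u\fl G_{uj}}t+\lambda_u .
\]
Equality holds where $n_{uj}>0$, and $\lambda_u=0$ unless row $u$ sums to $t/2$. Hence
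\[
L_u:=\sum_jn_{uj}w_{uj}^2=\frac{c_u^2}t+\frac{\lambda_ut}2 .
\]
Set $y_u=\sqrt{2tL_u}$. Then $c_u\le y_u$ and $\lambda_u\le(y_u/t)^2$, so $w_{uj}\le\fl G_{uj}+y_u/t$. The design $n^0+n$ therefore shows that $y+2\R\fl 1\in\ca F_t(\fl P)$.

\emph{Two bounds on $L_u$.} Let $|\ca S|=k$. The sum $\sum_{u\in\ca S}L_u$ is the squared Hilbert--Schmidt norm of the map
\[
\Delta\mapsto(\sqrt{n_{uj}}\,\Delta_{uj})_{u\in\ca S,\,j\in[\N]}
\]
on the Euclidean space $(\ca T(\fl P),\|\cdot\|_{n^0+n})$. This map is a contraction of rank at most $r(k+\N)$. So $\sum_{u\in\ca S}L_u\le r(k+\N)$.

For $\ca S=\{u\}$, split the map using $\Delta=\Delta\Vb\Vb^\top+(\Delta-\Delta\Vb\Vb^\top)$. The first part has rank at most $r$. By Lemma~\ref{lem:basic}(i) and $\|\Delta\|_F^2\le(\N/\R)\|\Delta\|^2_{n^0+n}$, the second has squared Hilbert--Schmidt norm at most $t\nu/(\gamma^2\R)$. Project the whole contraction onto the range of the first part and onto its orthogonal complement. This gives $L_u\le r+t\nu/(\gamma^2\R)$.

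By Cauchy--Schwarz, the two bounds yield
\[
\frac1k\sum_{u\in\ca S}y_u\lesssim\sqrt\T+\min\Big\{\sqrt{\frac{\T\N}k},\ \T\sqrt{\frac\nu\R}\Big\}\le\R+\sqrt2\,q_k .
\]
So $\|y+2\R\fl 1\|\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}(ii)]
Give $2k$ minority users the embedding $-1$, and the rest $+1$. In $\fl P^0$, item $1$ has embedding $1/2$, and the items in $\ca J=\{2,\dots,\N\}$ have embedding $-1/2$. In $\fl P^j$, the embedding of item $j$ is lowered by $\delta=\min\{1,q_k/\T\}/8$. All these matrices lie in $\ca P_{1/2}$.

Under $\fl P^0$, a majority user pays $1$ for each item from $\ca J$. So we may take $H=2k\T+\M\R$. Let $\tau_j$ be the fraction of the minority's recommendations that equal $j$. Lemma~\ref{lem:needle} gives an item $j$ with
\[
\bb E_{\fl P^j}\tau_j\le\frac18+\frac1{16}\sqrt{\frac{2\N}{\N-1}}\le\frac14 .
\]
By Markov's inequality, at least $k$ minority users receive $j$ in at most $\T/2$ rounds in expectation. Every other item costs them at least $\delta$. So each of them has regret at least $\delta\T/2$.
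\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
For $p\ge2$, let $\R_p=\T(\nu/\T)^{p/(3p-2)}$. It lies in $[\sqrt{\nu\T},\T]$ and solves $\R^{3/2-1/p}=\nu^{1/2}\T^{1-1/p}$.

\emph{Upper bound.} We have $q_k\le\T\sqrt{\nu/\R}$ and $\M^{-1}\sum_kq_k^2\le\nu\T(1+\log\M)$. So the normalized $\ell_p$ norm of $(q_k)$ is $\widetilde O(\nu^{1/2}\T^{1-1/p}\R^{1/p-1/2})$. Apply Theorem~\ref{thm:profile}(i) with $\R=\max\{\B,\R_p\}$. The case $p=2$ also covers $p<2$.

\emph{Lower bound.} Let $\R$ be an algorithm's worst-case normalized $\ell_p$ regret. Its average regret is then at most $\R$.

We first show $\R\ge\sqrt\T/12$. Use the items of $\fl P^0$ above. Give $\lceil\M/2\rceil$ users the embedding $1$, and give the rest independent uniform embeddings $\pm1/\sqrt\T$. These matrices lie in $\ca P_{1/3}$. By \eqref{eq:tv}, flipping one user's sign changes the law of the history by at most $1/2$ in total variation. That user's gaps under the two signs sum to $1/\sqrt\T$ for every item. Its regret, averaged over signs, is therefore at least $\sqrt\T/4$. At least a third of the users are of this kind.

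We may assume $\R\le\T/4$. Theorem~\ref{thm:profile}(ii) with $k=\lfloor\M/2\rfloor$ gives $\R\gtrsim\sqrt{\nu\T}$, which settles $p\le2$. For $p\ge2$, take $k=\lceil\M\R/\T\rceil\le\M/2$. As $\M\ge\sqrt\T$, we have $k\le13\M\R/\T$. Thus
\[
\R\ge(k/\M)^{1/p}\,\frac{\min\{\T,q_k\}}{16}\gtrsim(\R/\T)^{1/p}\,\T\min\{1,\sqrt{\nu/\R}\}.
\]
Either value of the minimum gives $\R\gtrsim\R_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:population}]
Since $1/(2+\varepsilon)\le\Gamma(\varepsilon)\le1/\varepsilon$ and $\nu\le\T$, we have $\sqrt{\nu/\T}\le\varepsilon_\star\le2$.

\medskip
\noindent\textbf{Upper bound.}
Let $\R=\T\varepsilon_\star+\B\lesssim\T\varepsilon_\star+\sqrt\T$. By Theorem~\ref{thm:upper}, it suffices to verify the hypothesis of Lemma~\ref{lem:basic}(iii) for $\rho=\R\fl 1$ and some $\lambda\lesssim1$. For $t\le\R$, the uniform design works. Otherwise put $\varepsilon=\R/t$, so that $\max\{\varepsilon_\star,t^{-1/2}\}\le\varepsilon\le1$. Since $g\Gamma(g)$ is non-decreasing,
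\begin{equation}\label{eq:potential}
\R g^2\Gamma(g)\ge\T\varepsilon_\star^3\Gamma(\varepsilon_\star)=\nu\qquad\text{for all }g\ge\varepsilon .
\end{equation}

\emph{The design.} It has two parts. The first gives entry $(v,i)$ the weight $\R/(\N(\fl G_{vi}+\varepsilon))$. Its row sums are at most $t$ and its costs are at most $\R$.

For the second, take each user $u$ and each level $g\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $g\le4$, and let $\ca J_{u,g}=\{i:\fl G_{ui}\le g\}$. Among the vectors $\fl V_i$ with $i\in\ca J_{u,g}$, choose a basis of their span with maximal volume. By Cramer's rule, every one of these vectors has coefficients in $[-1,1]$ in that basis. Add weight $1/g^2$ to $(u,i)$ for each basis item $i$. This part has row sums at most $2r/\varepsilon^2\le2rt$ and costs at most $2r/\varepsilon\le2r\R$. Let $n$ be the sum of the two parts.

\emph{Representing a user by its neighbors.} Fix $(u,j)$. Let $g$ be the least level with $j\in\ca J_{u,g}$, so that $g\le2(\fl G_{uj}+\varepsilon)$. Put
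\[
d_v=|\fl U_u-\fl U_v|,\qquad\Gamma_u=\frac1\M\sum_v\frac1{d_v+g}\ge\Gamma(g),\qquad p_v=\frac1{\M\Gamma_u(d_v+g)} .
\]
The $p_v$ sum to $1$. The residual $z=\fl U_u-\sum_vp_v\fl U_v$ satisfies $|z|\le\sum_vp_vd_v\le\min\{2,1/\Gamma_u\}$. Let $a_v=p_v+\langle\fl U_v,(\fl U^\top\fl U)^{-1}z\rangle$. Then $\sum_va_v\fl U_v=\fl U_u$. Also $|a_v-p_v|\le|z|/(\gamma\M)$ and $d_v+g\le6$, so
\[
\sum_va_v^2(d_v+g)\le\frac2{\M\Gamma_u}+\frac{12|z|^2}{\gamma^2\M}\lesssim\frac1{\M\Gamma(g)} .
\]

\emph{The width.} Let $\Delta=\fl F\fl V^\top+\fl U\fl H^\top$ with $\|\Delta\|_n\le1$, and let $i\in\ca J_{u,g}$. We have $\fl G_{vi}\le g+2d_v$, so $n_{vi}\ge\R/(2\N(d_v+g))$. By Cauchy--Schwarz and \eqref{eq:potential},
\[
\Big(\sum_va_v\Delta_{vi}\Big)^2\le\sum_v\frac{a_v^2}{n_{vi}}\lesssim\frac\nu{\R\Gamma(g)}\le g^2 .
\]
The difference
\[
\Delta_{ui}-\sum_va_v\Delta_{vi}=\Big\langle\fl F_u-\sum_va_v\fl F_v,\ \fl V_i\Big\rangle
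\]
is linear in $\fl V_i$. It has size $\lesssim g$ on the basis items, where $|\Delta_{ui}|\le g$. So it has size $\lesssim rg$ on all of $\ca J_{u,g}$. Taking $i=j$ gives $w_{uj}(n)\lesssim\fl G_{uj}+\R/t$, as required.

\medskip
\noindent\textbf{Lower bound.}
Put $\varepsilon=\varepsilon_\star/(24\sqrt r)\le1/(12\sqrt r)$. Suppose that every user has regret below $\varepsilon\T/2$ on all of $\ca P(\fl U)$. Let $u$ attain the minimum in $\Gamma(\varepsilon)$, and extend $z=\fl U_u$ to an orthonormal basis $z,e_1,\dots,e_{r-1}$.

In $\fl P^0$, a set $\ca J$ of $\lceil\N/2\rceil$ items has embedding $(1/2-\varepsilon)z$. The other items are divided as evenly as possible among the $2r$ vectors $\pm z/2$ and $(z\pm e_i)/2$. Each of these vectors occurs at least $\N/(8r)$ times, which gives $\fl V^\top\fl V\succeq\N\fl I/(16r)$. In $\fl P^j$, item $j\in\ca J$ has embedding $(1/2+\varepsilon)z$. All these matrices lie in $\ca P(\fl U)$.

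Write $\fl U_v=az+e$ with $e\perp z$, and let $d_v=|\fl U_v-z|$, so that $a=1-d_v^2/2\ge1-d_v$. If $a\ge0$, then $|e|\ge d_v/\sqrt2$. If $a<0$, then $\max\{|e|,-a\}\ge1/\sqrt2\ge d_v/(2\sqrt2)$. Under $\fl P^0$, the gap of user $v$ on $\ca J$ is therefore at least
\[
\varepsilon a+\max\Big\{\frac{|e|}{2\sqrt r},\,-a\Big\}\ge\varepsilon(1-d_v)+\frac{d_v}{6\sqrt r}\ge\frac{d_v+\varepsilon}{12\sqrt r}.
\]
So Lemma~\ref{lem:needle} applies with $\delta=2\varepsilon$ and $H=6\sqrt r\,\varepsilon\T\M\Gamma(\varepsilon)$. Let $\tau_j$ be the fraction of rounds in which $u$ receives $j$. Since $\T\varepsilon^3\Gamma(\varepsilon)\le(\varepsilon/\varepsilon_\star)^2\nu$, some $j$ has
\[
\bb E_{\fl P^j}\tau_j\le\frac18+\sqrt{\frac{12\sqrt r\,\T\varepsilon^3\Gamma(\varepsilon)}\nu}\le\frac18+\frac1{\sqrt{48}}<\frac12 .
\]
Under $\fl P^j$, every other item costs $u$ at least $\varepsilon$. So its regret exceeds $\varepsilon\T/2$, a contradiction.
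\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twosided}]
Index the items by $j\in\{0,\dots,m-1\}^d$, where $m\ge3$, and put
\[
z_j=d^{-1/2}\big(\cos(2\pi j_a/m),\ \sin(2\pi j_a/m)\big)_{a\in[d]}\in\bb R^{2d}.
\]
Item $j$ has embedding $(z_j,1)$. It has two \emph{fans} $j^+$ and $j^-$, users with embeddings $(z_j,\pm1)/4$. One further user $u_0$ has embedding $(0,1)/4$.

The $z_j$ have mean zero and covariance $\fl I/(2d)$. So $\fl V^\top\fl V\succeq\N\fl I/(2d)$ and $\fl U^\top\fl U\succeq\M\fl I/(48d)$, and $\fl P\in\ca P_\gamma$. User $u_0$ is indifferent among all items. A fan prefers its own item to every other by at least
\[
\frac{1-\cos(2\pi/m)}{4d}\ge\frac2{dm^2}=:g .
\]

(i) As $d\ge8$, the radius of $\ca N(\fl P)$ is less than $g/2$. So fans keep their favorites throughout the neighborhood. For $\fl P'=\fl U\fl V'^\top$, always show each fan its favorite, at zero regret. We have $\fl P'_{u_0j}=(\fl P'_{j^+j}-\fl P'_{j^-j})/2$. After $s$ rounds, the fans' rewards thus estimate every entry of row $u_0$ with Gaussian error of variance $1/(2s)$. Showing $u_0$ the item with the best estimate costs $O(\sqrt{\T\log\N})$ in total.

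For $\fl P'=\fl U'\fl V^\top$, each user faces a linear bandit with $\N$ known arms in dimension $2d+1$. Phased elimination then has regret $O(\sqrt{d\T\log(\N\T)})$ \cite[Theorem 22.1]{LS}.

(ii) Suppose $\R\fl 1$ can be guaranteed near $\fl P$. By Theorem~\ref{thm:lower}, $\R'\fl 1\in\ca F_\T(\fl P)$ for some $\R'$ with $1\le\R'\lesssim\R+\B$. Let $n$ be the corresponding design.

For each $j$, define $\Delta^j=\fl F\fl V^\top+\fl U\fl H^\top$ by $\fl H_j=(0,1)$ and $\fl F_{j^\pm}=(0,\mp1)/4$, with all other rows zero. This matrix is supported on column $j$ and rows $j^\pm$. Its entries are at most $1/4$ in size, and $\Delta^j_{u_0j}=1/4$. It vanishes at $(j^+,j)$ and $(j^-,j)$, so the fans of $j$ cannot detect it for free.

The design puts total weight at most $2\N\R'/g$ on pairs of a fan and an item other than its favorite. Each such pair lies in the support of two of the matrices $\Delta^j$. Each entry of row $u_0$ lies in the support of one. Hence
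\[
\sum_j\|\Delta^j\|_n^2\le\frac1{16}\Big(\T+\frac{4\N\R'}g\Big).
\]
As $\T=\N$, some $j$ has $\|\Delta^j\|_n^2\le5\R'/(16g)$. Thus $w_{u_0j}(n)\ge\sqrt{g/(5\R')}$. Since $\fl G_{u_0j}=0$, feasibility requires this to be at most $\R'/\T$. Therefore
\[
\R'\ge(g\T^2/5)^{1/3}\gtrsim\T^{\frac23(1-\frac1d)} .
\]
The exponent exceeds $1/2$ and $\B=O(\sqrt\T)$. So the same bound holds for $\R$ when $m$ is large.
\end{proof}

\end{document}
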